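\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\off}{\mathrm{off}}

\title{Asynchronous Jacobi and randomized Gauss--Seidel methods: A short proof of the unified convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous Jacobi and randomized Gauss--Seidel (RGS) methods save synchronization at the cost of computing with outdated data.
Carson and Ma recently proved that, for symmetric positive definite systems, these methods converge linearly in expectation in both shared and distributed memory.
Their argument contracts a modified error over blocks of iterations and needs several case distinctions and a minimax optimization.
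We give a short, self-contained proof of their theorem, in which a single one-step inequality is summed with geometric weights.
Under the same hypotheses, the proof yields a bound at every iteration.
This bound improves the earlier contraction factor for every block length and equals the synchronous RGS bound when there is no delay.

\medskip
\noindent\textbf{Keywords:} Asynchronous iteration, Jacobi, randomized Gauss--Seidel, convergence rate

\medskip
\noindent\textbf{AMS subject classifications (2020).} 65F10, 65C20, 65Y05
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Let \(Ax=b\) be a large linear system with a symmetric positive definite matrix.
The Jacobi and Gauss--Seidel methods solve it by correcting one component of \(x\) at a time.
In their asynchronous versions, a processor makes each correction from whatever data it currently holds.
No processor has to wait, but a correction may overlook recent work by the others, and the error need not decrease at every step.

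The study of such methods began with Chazan and Miranker~\cite{CM1969}.
Avron, Druinsky, and Gupta~\cite{ADG2015} obtained convergence rates for asynchronous randomized Gauss--Seidel (RGS) in shared memory, starting from the sequential theory in~\cite{GO2012,LL2010}.
Coleman~\cite{C2026} adapted their argument to residual-weighted sampling.
Carson and Ma~\cite{CM2026} introduced a model that also covers distributed memory, and proved a linear rate whose dependence on the delay is algebraic.
These asynchronous analyses all measure progress over blocks of iterations.
In optimization, delays have also been handled by Lyapunov functions that record past steps~\cite{HY2017,SHY2017}, and by weighted summation of a delayed recursion~\cite{AFJ2016,FJ2023}.

In this paper, we give a short proof of the main result of Carson and Ma~\cite[Theorem~1]{CM2026}, with the same hypotheses and a better rate.
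We know of no earlier proof other than theirs.
From it we keep the decomposition of the stale residual, the energy identity, and the estimate of the stale term, each of which is proved in full below.
We also use the geometric weighting of Aytekin, Feyzmahdavian, and Johansson~\cite[Lemma~1]{AFJ2016}.
The new ingredient is Lemma~\ref{lem:one-step}, a one-step inequality that already contains a contraction factor and holds on the whole stability range.
With it, we need none of the modified error, the block progress estimate, the case analysis, or the minimax problem of~\cite[Property~1, Lemmas~4 and~5, and Step~5]{CM2026}.

Sections~\ref{sec:preliminary} and~\ref{sec:model} describe the methods and the asynchronous model.
Section~\ref{sec:conv} states and proves the convergence theorem.
Section~\ref{sec:discussion} examines the parameters in the bound, and Section~\ref{sec:conclusions} concludes.

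Our notation largely agrees with~\cite{CM2026}.
We write \(I_1,\dotsc,I_n\) for the columns of the identity matrix, \(\|\cdot\|\) for the \(2\)-norm, and \(\|v\|_A^2=v^\top Av\).
The solution is \(x^\star=A^{-1}b\), and \(\lambda_{\min}\) stands for the smallest eigenvalue.
We set \(\Lambda=\operatorname{diag}(A)\) and \(\bar A=\Lambda^{-1/2}A\Lambda^{-1/2}\).

\section{Jacobi and Gauss--Seidel methods}
\label{sec:preliminary}
Fix an initial guess \(x^{(0)}\) and a relaxation factor \(\beta\in(0,2)\).
Iteration \(j\) takes a direction \(d^{(j)}\in\{I_1,\dotsc,I_n\}\), reads a vector \(\hat x^{(j)}\), and computes
\begin{equation}\label{eq:update}
    x^{(j+1)}=x^{(j)}+\frac{\beta\gamma^{(j)}d^{(j)}}{(d^{(j)})^\top\Lambda d^{(j)}},
    \qquad
    \gamma^{(j)}=(d^{(j)})^\top A\bigl(x^\star-\hat x^{(j)}\bigr).
\end{equation}
Cyclic directions give the Jacobi method if \(\hat x^{(j)}\) is the iterate at the start of the sweep, and the Gauss--Seidel method if \(\hat x^{(j)}=x^{(j)}\).
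RGS combines \(\hat x^{(j)}=x^{(j)}\) with independent, uniformly distributed directions.

\section{The unified model for asynchronous methods}
\label{sec:model}
In the model of~\cite[Section~3.2]{CM2026}, the vector read in~\eqref{eq:update} contains only some of the earlier updates:
\begin{equation}\label{eq:read}
    \hat x^{(j)}=x^{(0)}+\sum_{k\in\tilde\Phi(j)\cup\Psi(j)}\bigl(x^{(k+1)}-x^{(k)}\bigr).
\end{equation}
The sets \(\tilde\Phi(j)\subseteq\{0,\dotsc,j-1\}\) form the baseline communication schedule \(\mathcal S=\{\tilde\Phi(j)\}_{j\geq0}\), which may be random.
The set \(\Psi(j)\) lists the updates that are visible because they are local.
In shared memory, \(\Psi(j)=\emptyset\).
In distributed memory, the components are divided among \(p\) nodes by a partition \(\Omega_1,\dotsc,\Omega_p\) of \(\{1,\dotsc,n\}\), and \(\Psi(j)\) consists of those \(k<j\) for which \(d^{(k)}\) and \(d^{(j)}\) select components on the same node.

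\begin{assumption}\label{assmp:directions}
    The directions \(d^{(0)},d^{(1)},\dotsc\) are i.i.d., uniform on \(\{I_1,\dotsc,I_n\}\), and independent of \(\mathcal S\).
\end{assumption}

\begin{assumption}\label{assmp:delay}
    For a fixed integer \(\tau\) and all \(j\), the set \(\tilde\Phi(j)\) contains every \(k\in\{0,\dotsc,j-1\}\) with \(k\leq j-\tau\).
\end{assumption}

\section{Convergence analysis}
\label{sec:conv}
Let \(\bar A_\off\) be the part of \(\bar A\) that can act on outdated data.
In shared memory, \(\bar A_\off=\bar A\).
In distributed memory, it is \(\bar A\) with the diagonal blocks \(\Omega_i\times\Omega_i\) set to zero.
As in~\cite{CM2026}, put
\[
    \E_j:=\E\bigl[\|x^{(j)}-x^\star\|_A^2\bigr],
    \qquad
    \mu:=\frac{\lambda_{\min}(\bar A)}{n},
\]
and
\[
    \rho:=\frac1n\max_{1\leq t\leq n}\sum_{r=1}^n\bigl|(\bar A_\off)_{r,t}\bigr|,
    \qquad
    \omega_\tau:=\sqrt{\rho\tau}+\rho\tau,
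    \qquad
    a_\tau:=\beta(2-\beta-2\beta\omega_\tau).
\]

\begin{theorem}\label{thm:main}
    Let \(A\in\mathbb R^{n\times n}\) be symmetric positive definite, and let the iteration~\eqref{eq:update}--\eqref{eq:read} satisfy Assumptions~\ref{assmp:directions} and~\ref{assmp:delay} with \(\tau\geq1\).
    If \(2-\beta-2\beta\omega_\tau>0\), then, for every \(j\geq0\),
    \begin{equation}\label{eq:rate}
        \E_j\leq\left(1-\frac{a_\tau\mu}{1+2\beta\mu\tau}\right)^{j}\E_0.
    \end{equation}
    In particular, for all integers \(l_0\geq1\) and \(t\geq0\),
    \begin{equation}\label{eq:block}
        \E_{t(\tau+l_0)}\leq
        \left(1-\frac{a_\tau c_{l_0,\tau}}
        {1+\beta(2-\beta-\beta\omega_\tau+\beta\tau)c_{l_0,\tau}+2\beta\sqrt{\tau c_{l_0,\tau}}}\right)^{t}\E_0,
    \end{equation}
    where
    \[
        c_{l_0,\tau}:=\frac{\mu l_0}{\bigl[1+\beta\sqrt{\mu l_0(\tau+l_0-1)}+\beta\omega_\tau\bigr]^2}.
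    \]
\end{theorem}

Inequality~\eqref{eq:block} is exactly the conclusion of~\cite[Theorem~1]{CM2026}.
Section~\ref{subsec:discussion} interprets the stronger bound~\eqref{eq:rate}, and Section~\ref{subsec:proof} proves both.

\subsection{Discussion of Theorem~\ref{thm:main}}
\label{subsec:discussion}
The bound~\eqref{eq:rate} has no block length to tune, so it translates directly into an iteration count.
We use the value of \(\beta\) that maximizes \(a_\tau\), as suggested in~\cite[Remark~2]{CM2026}.

\begin{corollary}\label{cor:count}
    In the setting of Theorem~\ref{thm:main}, take \(\beta=1/(1+2\omega_\tau)\), and let \(0<\varepsilon<1\).
    Then \(\E_j\leq\varepsilon\E_0\) whenever
    \[
        j\geq\left(\frac{1+2\omega_\tau}{\mu}+2\tau\right)\log\frac1\varepsilon.
    \]
\end{corollary}

\begin{proof}
    Here \(a_\tau=\beta>0\), so the factor in~\eqref{eq:rate} equals \(1-\mu/(1+2\omega_\tau+2\mu\tau)\).
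    Now apply \(1-y\leq e^{-y}\).
\end{proof}

\begin{remark}[Comparison with the block rate]
    In~\cite[Corollary~1]{CM2026}, the factor \(1-a_\tau\mu\tau/36\) per \(2\tau\) iterations is derived from \(\beta^2\mu\tau^2\leq1/2\) and one further condition.
    The first condition alone gives \(2\beta\mu\tau\leq\sqrt{2\mu}\), so the factor per iteration in~\eqref{eq:rate} is then at most \(1-a_\tau\mu/(1+\sqrt{2\mu})\).
    Corollary~\ref{cor:count} requires neither condition.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}
By Assumption~\ref{assmp:directions}, we may condition on \(\mathcal S\) and average at the end.
The sets \(M_j:=\{0,\dotsc,j-1\}\setminus\tilde\Phi(j)\) are then deterministic subsets of \(\{j-\tau,\dotsc,j-1\}\), and each random variable below takes finitely many values.
The substitution \(x\mapsto\Lambda^{1/2}x\) turns the iteration into the one for \(\bar A\) and preserves \(\E_j\).
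We may therefore assume that \(A=\bar A\) has unit diagonal, and we write \(A_\off\) for \(\bar A_\off\).
Abbreviate \(\eta:=\beta\omega_\tau\) and \(a:=a_\tau=\beta(2-\beta-2\eta)\).
Since \(a>0\) and \(\lambda_{\min}(A)\leq1\),
\begin{equation}\label{eq:ranges}
    0<a\leq1,\qquad a\leq2\beta(1-\eta),\qquad 0\leq\eta<1,\qquad 0<\mu\leq1.
\end{equation}

Let \(e^{(j)}:=x^\star-x^{(j)}\).
The updates absent from \(\hat x^{(j)}\) are those with \(k\in M_j\setminus\Psi(j)\).
For \(k<j\), the entry \((d^{(j)})^\top A_\off d^{(k)}\) vanishes if \(k\in\Psi(j)\) and equals \((d^{(j)})^\top Ad^{(k)}\) otherwise.
Hence, in both architectures,
\begin{equation}\label{eq:g}
    \gamma^{(j)}=(d^{(j)})^\top g^{(j)},
    \qquad
    g^{(j)}:=Ae^{(j)}+s^{(j)},
    \qquad
    s^{(j)}:=\beta\sum_{k\in M_j}\gamma^{(k)}A_\off d^{(k)}.
\end{equation}
On random vectors we use the inner product \(\langle u,v\rangle:=\frac1n\E[u^\top v]\) and its norm \(\|\cdot\|_*\).
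The vectors \(e^{(j)}\), \(s^{(j)}\), and \(g^{(j)}\) are determined by the history \(\mathcal F_j:=\sigma(d^{(0)},\dotsc,d^{(j-1)})\), and \(\E[d^{(j)}(d^{(j)})^\top\mid\mathcal F_j]=I/n\).
Thus
\begin{equation}\label{eq:moments}
    \E\bigl[\gamma^{(j)}d^{(j)}\mid\mathcal F_j\bigr]=\frac{g^{(j)}}{n},
    \qquad
    G_j:=\E\bigl[(\gamma^{(j)})^2\bigr]=\|g^{(j)}\|_*^2.
\end{equation}
Finally, let \(H_j:=\frac1\tau\sum_{k=j-\tau}^{j-1}G_k\), where \(G_k:=0\) for \(k<0\).

The proof has three steps.
Step~1 bounds the stale term \(s^{(j)}\), Step~2 derives the one-step inequality, and Step~3 sums it.

\paragraph{Step 1: Bounding the stale term.}
The following estimate, including its splitting into a mean and a martingale part, comes from~\cite[Lemma~2]{CM2026}.
A similar splitting is used for delayed stochastic gradients in~\cite{SK2020}.

\begin{lemma}\label{lem:stale}
    For all \(j\geq0\), we have \(\|s^{(j)}\|_*\leq\eta\sqrt{H_j}\).
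\end{lemma}

\begin{proof}
    A positive definite matrix with unit diagonal has entries of modulus at most \(1\), so each column of \(A_\off\) has squared \(2\)-norm at most \(n\rho\).
    By symmetry, also \(\|A_\off\|\leq\|A_\off\|_1=n\rho\).
    Put \(u_k:=\gamma^{(k)}A_\off d^{(k)}\) and \(m_k:=\E[u_k\mid\mathcal F_k]=A_\off g^{(k)}/n\).
    Then
    \[
        \|u_k-m_k\|_*^2\leq\|u_k\|_*^2\leq\rho G_k,
        \qquad
        \|m_k\|_*\leq\rho\sqrt{G_k}.
    \]
    The vectors \(u_k-m_k\) are martingale differences and hence pairwise orthogonal.
    The triangle and Cauchy--Schwarz inequalities now give
    \[
        \Bigl\|\sum_{k\in M_j}u_k\Bigr\|_*
        \leq\Bigl(\rho\sum_{k\in M_j}G_k\Bigr)^{1/2}+\rho\sum_{k\in M_j}\sqrt{G_k}
        \leq\bigl(\sqrt{\rho\tau}+\rho\tau\bigr)\sqrt{H_j}.
    \]
    Multiplying by \(\beta\) proves the claim.
\end{proof}

\paragraph{Step 2: Deriving a one-step inequality.}
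The change \(\E_{j+1}-\E_j\) is a quadratic form in \(g^{(j)}\) and \(s^{(j)}\), and \(\E_j\) itself is bounded by another such form.
We add the two before estimating the stale term.

\begin{lemma}\label{lem:one-step}
    For all \(j\geq0\) and \(0\leq\alpha\leq a\),
    \begin{equation}\label{eq:one-step}
        \E_{j+1}\leq(1-\alpha\mu)\E_j-(a-\alpha+\beta\eta)G_j+\beta\eta H_j.
    \end{equation}
\end{lemma}

\begin{proof}
    We drop the superscript \((j)\).
    Expand \(\|e-\beta\gamma d\|_A^2\) and take expectations, using \(d^\top Ad=1\), \(Ae=g-s\), and~\eqref{eq:moments}.
    This gives
    \[
        \E_{j+1}=\E_j-2\beta\langle g,g-s\rangle+\beta^2G_j
        =\E_j-\beta(2-\beta)G_j+2\beta\langle g,s\rangle.
    \]
    Since \(\lambda_{\min}(A)\|e\|_A^2\leq\|Ae\|^2\), we also have
    \[
        \mu\E_j\leq\|g-s\|_*^2=G_j-2\langle g,s\rangle+\|s\|_*^2.
    \]
    Add \(\alpha\) times the second relation to the first, and substitute \(\beta(2-\beta)=a+2\beta\eta\):
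    \begin{equation}\label{eq:combined}
        \E_{j+1}\leq(1-\alpha\mu)\E_j-(a-\alpha+2\beta\eta)G_j+2(\beta-\alpha)\langle g,s\rangle+\alpha\|s\|_*^2.
    \end{equation}
    Lemma~\ref{lem:stale} gives \(2|\langle g,s\rangle|\leq\eta(G_j+H_j)\) and \(\|s\|_*^2\leq\eta^2(G_j+H_j)\).
    By~\eqref{eq:ranges}, \(\alpha(1+\eta)\leq2\beta(1-\eta^2)\leq2\beta\), so
    \[
        |\beta-\alpha|+\alpha\eta=\max\{\beta-\alpha(1-\eta),\ \alpha(1+\eta)-\beta\}\leq\beta.
    \]
    The last two terms of~\eqref{eq:combined} therefore total at most \(\beta\eta(G_j+H_j)\), and~\eqref{eq:one-step} follows.
\end{proof}

\paragraph{Step 3: Summing with geometric weights.}
We sum~\eqref{eq:one-step} as in~\cite[Lemma~1]{AFJ2016}, choosing \(\alpha\) so that the terms \(G_j\) absorb the terms \(H_j\).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Set
    \[
        \alpha:=\frac{a}{1+2\beta\mu\tau},\qquad q:=1-\alpha\mu,\qquad \kappa:=a-\alpha+\beta\eta.
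    \]
    By~\eqref{eq:ranges}, \(0<q<1\) and \(0\leq\kappa\leq2\beta\).
    Since \(2\beta\alpha\mu\tau=a-\alpha\), Bernoulli's inequality gives
    \[
        \kappa q^\tau\geq\kappa(1-\alpha\mu\tau)\geq\kappa-2\beta\alpha\mu\tau=\beta\eta.
    \]
    Divide~\eqref{eq:one-step} by \(q^{j+1}\) and sum over \(0\leq j<N\).
    Each \(G_k\) occurs in \(H_j\) only for \(k<j\leq k+\tau\), and with weight \(1/\tau\).
    Hence
    \[
        \frac{\E_N}{q^N}-\E_0
        \leq\sum_{j=0}^{N-1}\frac{\beta\eta H_j-\kappa G_j}{q^{j+1}}
        \leq\bigl(\beta\eta q^{-\tau}-\kappa\bigr)\sum_{k=0}^{N-1}\frac{G_k}{q^{k+1}}
        \leq0,
    \]
    which is~\eqref{eq:rate}.

    To deduce~\eqref{eq:block}, let \(l:=\tau+l_0\) and \(c:=c_{l_0,\tau}\).
    From \(\mu\leq1\) and \(l-1\geq l_0\) we get \(\sqrt{\mu l_0(l-1)}\geq\mu l_0\), and so
    \[
        c\leq\frac{\mu l_0}{1+2\beta\mu l_0}\leq\frac{\mu l}{1+2\beta\mu l}\leq\frac{\mu l}{1+2\beta\mu\tau}.
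    \]
    Thus \(ac\leq l\alpha\mu\) and \(q^{-l}\geq(1+\alpha\mu)^l\geq1+ac\), that is, \(q^l\leq1-ac/(1+ac)\).
    The denominator in~\eqref{eq:block} equals \(1+ac+\beta^2(\omega_\tau+\tau)c+2\beta\sqrt{\tau c}\), which exceeds \(1+ac\).
    Therefore \(q^l\) is strictly smaller than the factor in~\eqref{eq:block}, and~\eqref{eq:rate} with \(j=tl\) completes the proof.
\end{proof}

\begin{remark}[The synchronous case]
    Setting \(\tau=0\) in~\eqref{eq:rate} gives the factor \(1-\beta(2-\beta)\mu\) of~\cite{GO2012,LL2010}.
    The proof covers this case too: we have \(s^{(j)}=0\) and \(\eta=0\), and Lemma~\ref{lem:one-step} applies with \(H_j:=0\) and \(\alpha=a\).
\end{remark}

\section{Discussion}
\label{sec:discussion}
The bound~\eqref{eq:rate} differs from the synchronous one in two ways: \(a_\tau\) replaces \(\beta(2-\beta)\), and the denominator \(1+2\beta\mu\tau\) appears.
We look at when this denominator matters.
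Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Influence of \(\rho\)}
If \(\rho\geq\mu\), then \(\beta\mu\tau\leq\beta\omega_\tau<1\), and~\eqref{eq:rate} gives \(\E_j\leq(1-a_\tau\mu/3)^j\E_0\) on the whole stability range.
This always applies in shared memory, where \(\rho\geq1/n\geq\mu\).

In distributed memory, \(\rho\) can be much smaller than \(\mu\), and local synchronization can reduce it further~\cite[Section~5.1]{CM2026}.
Our proof allows for this.
If the components in a fixed symmetric set of pairs always see each other's updates, we set the corresponding entries of \(\bar A_\off\) to zero.
Then~\eqref{eq:g} and all later steps remain valid.

\subsection{Influence of \(\tau\)}
For weakly coupled nodes the denominator cannot be dropped.
Take two nodes with one component each, and let
\[
    A=\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix},
    \qquad \delta=\frac1{8\tau},
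    \qquad \beta=1,
    \qquad e^{(0)}=\begin{pmatrix}1\\1\end{pmatrix},
\]
with \(\tilde\Phi(j)=\{k:0\leq k\leq j-\tau\}\).
Then \(\rho\tau=1/16\), \(a_\tau=3/8\), and \(\mu\geq7/16\), so \(a_\tau\mu\) stays bounded away from zero as \(\tau\) grows.

Iteration \(j\) replaces one component of the error by \(\delta\) times the other component of \(e^{(\max\{0,j+1-\tau\})}\).
By induction, both components of \(e^{(j)}\) are at least \(\delta^{\lceil j/\tau\rceil}\).
Since \(\lambda_{\min}(A)=1-\delta\) and \(\E_0=2(1-\delta)\), it follows that \(\E_{t\tau}\geq\delta^{2t}\E_0\).
Any valid bound \(\E_j\leq q^j\E_0\) must therefore have \(1-q\leq2\log(8\tau)/\tau\).
For this example, \eqref{eq:rate} gives \(1-q\geq1/(12\tau)\), which is sharp up to a factor of order \(\log(8\tau)\).

\section{Conclusions}
\label{sec:conclusions}
The convergence theorem of Carson and Ma follows from their estimate of the stale term, a one-step inequality, and a weighted sum.
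The argument is short because it bounds the error by the residual at the same iteration, so errors at different points of a block never need to be compared.
It gives the factor \(1-a_\tau\mu/(1+2\beta\mu\tau)\) per iteration in both shared and distributed memory, under the original stability condition.

\begin{thebibliography}{99}

\bibitem{ADG2015}
H.~Avron, A.~Druinsky, and A.~Gupta.
Revisiting asynchronous linear solvers: Provable convergence rate through randomization.
\emph{J. ACM}, 62(6), 2015.

\bibitem{AFJ2016}
A.~Aytekin, H.~R. Feyzmahdavian, and M.~Johansson.
Analysis and implementation of an asynchronous optimization algorithm for the parameter server.
arXiv:1610.05507, 2016.

\bibitem{CM2026}
E.~Carson and Y.~Ma.
Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: A unified convergence-rate analysis.
arXiv:2609.15605, 2026.

\bibitem{CM1969}
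D.~Chazan and W.~Miranker.
Chaotic relaxation.
\emph{Linear Algebra Appl.}, 2:199--222, 1969.

\bibitem{C2026}
E.~Coleman.
Residual-weighted randomized Jacobi: Sharpened bounds via residual concentration and asynchronous extension.
arXiv:2606.01232, 2026.

\bibitem{FJ2023}
H.~R. Feyzmahdavian and M.~Johansson.
Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees.
\emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2109.04522.

\bibitem{GO2012}
M.~Griebel and P.~Oswald.
Greedy and randomized versions of the multiplicative Schwarz method.
\emph{Linear Algebra Appl.}, 437:1596--1610, 2012.

\bibitem{HY2017}
R.~Hannah and W.~Yin.
More iterations per second, same quality -- why asynchronous algorithms may drastically outperform traditional ones.
arXiv:1708.05136, 2017.

\bibitem{LL2010}
D.~Leventhal and A.~S. Lewis.
Randomized methods for linear constraints: Convergence rates and conditioning.
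\emph{Math. Oper. Res.}, 35(3):641--654, 2010.

\bibitem{SK2020}
S.~U. Stich and S.~P. Karimireddy.
The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates.
\emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem{SHY2017}
T.~Sun, R.~Hannah, and W.~Yin.
Asynchronous coordinate descent under more realistic assumptions.
arXiv:1705.08494, 2017.

\end{thebibliography}

\end{document}
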